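# The Exact Rank Threshold for Semidefinite Max-Cut Relaxations with a Target Value

Claude

*Autonomous unpublished manuscript*

**Key words:** Semidefinite Programming, Max-Cut Problem, Lasserre Hierarchy, Moment Matrices, Rank Conditions.

**Abstract**

Anjos and Wolkowicz showed that an optimal matrix of rank at most two for their second lifting of Max-Cut yields a maximum cut. Laurent extended this to rank at most $t$ at level $t$ of the Lasserre hierarchy. We determine the exact rank threshold for the decision form of the hierarchy, in which the requirement that the cut have weight at least $\kappa$ is imposed through a localizing matrix. For arbitrary edge weights and any number of nodes, a level-$t$ solution of rank less than $\binom{2t}{t}\sim 4^t/\sqrt{\pi t}$ yields a cut of weight at least $\kappa$. The cut is found with a number of arithmetic operations polynomial in the order of the matrix. The threshold is best possible for every $t$. For $t\ge2$ we also find all solutions of rank exactly $\binom{2t}{t}$ for which the conclusion can fail. Up to repeating and switching nodes, they are weighted Grigoriev–Laurent matrices, indexed by $2t+1$ positive numbers any $t+1$ of which outweigh the rest.

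For the ordinary hierarchy we obtain a stopping criterion. If the bounds at levels $t-1$ and $t$ agree, and level $t$ has an optimal matrix of rank less than $\binom{2t}{t}$, then the common bound is exact. We also determine the exact threshold for one binary polynomial inequality of any even degree at most $2t$.

## 1 Introduction

Given a graph with real weights on its edges, the Max-Cut problem asks for a partition of the nodes into two classes for which the edges between the classes have the largest total weight. The problem is NP-hard. Since the work of Goemans and Williamson [9] it has been the standard test case for semidefinite programming (SDP) relaxations. We place no restriction on the signs of the weights.

An SDP relaxation returns a matrix, and one wants to know when a cut can be recovered from it with no loss. For the basic relaxation this is guaranteed only in rank one. Anjos and Wolkowicz [2] proved that rank two suffices for their second lifting, and gave an algorithm that recovers the cuts. Their result raises the question of how much rank a stronger relaxation can tolerate.

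For level $t$ of the Lasserre hierarchy [15], Laurent [17] proved that a feasible matrix of rank at most $t$ is a convex combination of cuts. Blekherman [3] showed that rank at most $3t-3$ suffices for general positive semidefinite moment matrices when $t\ge3$; see also [5]. The flat extension theorem of Curto and Fialkow [6] applies when the rank does not increase from level $t-1$ to level $t$. For binary variables this is automatic below rank $2^t$, because a greedy monomial basis of the column space is closed under division. Guruswami, Ren and Tang [11] recently studied Boolean quadratic equations over finite fields, where there is no positivity. They extract a solution from rank at most $t$, and they obtain an exponential rank gap in characteristic two by a different construction.

In the other direction, Grigoriev [10] and Laurent [16] constructed a level-$t$ solution for the complete graph $K_{2t+1}$ whose value exceeds that of every cut. Its rank is $\binom{2t}{t}$, and its spectrum is studied in [13].

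We show that this example has the least possible rank for the *decision form* of the hierarchy. This is the usual Lasserre relaxation of the question whether some cut has weight at least $\kappa$. Our main result, Theorem 4.6, has two parts.

- A level-$t$ solution of the decision form with rank less than $\binom{2t}{t}$ yields a cut of weight at least $\kappa$.
- For $t\geq 2$, if the rank equals $\binom{2t}{t}$ and there is no such cut, then the solution belongs to an explicit family of weighted Grigoriev–Laurent matrices. Every member of the family occurs in this way.

The admissible ranks at levels $2,3,4,5$ are therefore at most $5,19,69,251$. In this range a feasible matrix need not be a convex combination of cuts (Example 3.5). We instead write it as a *signed* combination of few cuts, and prove that one of these cuts reaches the target.

The theorem also applies to an optimal matrix of the ordinary relaxation, provided that it satisfies the target constraint at its own objective value. This proviso holds for every optimal matrix that is a convex combination of cuts, and it is automatic when two consecutive bounds agree (Corollary 4.7). We do not determine the threshold for the ordinary relaxation without it.

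Several ingredients come from earlier work. Lemma 2.2 is a rank bound of Keevash and Sudakov [12]. The count of positive and negative weights in Lemma 4.4 is the method of Blekherman, Gouveia and Pfeiffer [4]. Splitting along a product of linear forms is a standard device in work on the Eisenbud–Green–Harris conjecture, see [1]. A binomial rank bound for moment sequences that vanish in low degree appears in [11]. Lemma 4.1 is an elementary instance of the use of signatures of residue forms, as in [7].

Section 2 defines the relaxations and collects rank estimates for sets of cuts. Section 3 constructs the signed decomposition. Section 4 proves the main theorem, and Section 5 treats other binary problems.

## 2 Relaxations, Target Values, and Ranks

We represent the cuts of a graph on the nodes $1,\dots,n$ by the points of
$$B_n:=\{v\in\{\pm1\}^n: v_1=1\}.$$
For edge weights $A_{ij}$, put
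$$c(x):=\tfrac12\sum_{i<j}A_{ij}(1-x_ix_j),\qquad \mu^*:=\max_{v\in B_n}c(v).$$

Let $P_k$ be the space of functions on $B_n$ given by polynomials of degree at most $k$, with $P_k=\{0\}$ for $k<0$. The monomials $x_S=\prod_{i\in S}x_i$ with $S\subseteq\{2,\dots,n\}$ and $|S|\le k$ form a basis. Since $x_1=1$, every element of $P_k$ is also given by a *form*, that is, a homogeneous polynomial, of degree exactly $k$.

A *functional of degree $s$* is a linear map $P_s\to\mathbb R$. We write $\delta_v$ for evaluation at the cut $v$. A functional $L$ of degree $2t$ has moment matrices
$$Y_k:=\big(L(x_Sx_T)\big)_{|S|,|T|\le k}\quad(k\le t),\qquad Y:=Y_t .$$
We identify $L$ with $Y$. For $t\ge1$, the level-$t$ feasible set and bound are
$$\mathcal F^t:=\{L: L(1)=1,\ Y\succeq0\},\qquad \nu_t:=\max_{L\in\mathcal F^t}L(c).$$
Level 1 is the basic relaxation. Level 2 is the second lifting of [2], with repeated rows and columns deleted, and with the entries for the three pairings of any four nodes required to be equal.

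The decision form with target value $\kappa$ has the feasible set
$$\mathcal F^t(\kappa):=\{L\in\mathcal F^t:\ L\big((c-\kappa)f^2\big)\ge0\ \text{ for all } f\in P_{t-1}\}.$$
The added condition is one semidefinite constraint, of the same order as $Y_{t-1}$. Let $\beta_t$ be the largest $\kappa$ for which $\mathcal F^t(\kappa)\neq\emptyset$; it exists by compactness. Taking $L=\delta_v$ for a maximum cut $v$, and then $f=1$, gives
$$\mu^*\le\beta_t\le\nu_t .$$

### 2.1 Ranks of Functionals

Let $M$ have degree $s=a+b$, where $a,b\geq0$. We denote by $r_{a,b}(M)$ the rank of the bilinear form $(f,g)\mapsto M(fg)$ on $P_a\times P_b$. It is the codimension in $P_a$ of
$$K_a(M):=\{f\in P_a: M(fg)=0\text{ for all }g\in P_{s-a}\}.$$
The products $fg$ span $P_s$, so $r_{a,b}(M)=0$ only if $M=0$.

**Lemma 2.1** *Let $L\in\mathcal F^t$ and $k\le t$. Then $K_k(L)=\{f\in P_k:L(f^2)=0\}$. In particular, $\operatorname{rank}Y_k=r_{k,2t-k}(L)$.*

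**Proof.** One inclusion is clear. Suppose that $f\in P_k$ and $L(f^2)=0$. For $|S|\le t-k$ we have $L((fx_S)^2)=L(f^2)=0$. Since $Y\succeq0$, it follows that $L(fx_Sx_T)=0$ for all $|T|\le t$. These products $x_Sx_T$ span $P_{2t-k}$. ∎

### 2.2 Ranks of Sets of Cuts

For $\Gamma\subseteq B_n$, let $H_\Gamma(a)$ be the dimension of the restriction of $P_a$ to $\Gamma$. Let $w(i)$ be the number of ones in the binary expansion of $i$, and define
$$\varphi(N,a):=\#\{0\le i<N: w(i)\le a\},\qquad \varepsilon(N;a,b):=\varphi(N,a)+\varphi(N,b)-N .$$
We include a proof of the following bound from [12].

**Lemma 2.2** *For every $\Gamma\subseteq B_n$ and every integer $a$, we have $H_\Gamma(a)\ge\varphi(|\Gamma|,a)$.*

**Proof.** We first show, by induction on $N_1+N_2$, that
$$\varphi(N_1,a)+\varphi(N_2,a-1)\ge\varphi(N_1+N_2,a)\qquad\text{for }N_1\ge N_2\ge0. \tag{2.1}$$
This is immediate if $N_1\le1$. Separating even and odd integers gives
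$$\varphi(N,a)=\varphi(\lceil N/2\rceil,a)+\varphi(\lfloor N/2\rfloor,a-1). \tag{2.2}$$
For $N_1\geq 2$, expand the left side of (2.1) by (2.2). Apply the induction hypothesis to the two terms with ceilings, and to the two terms with floors. The left side is then at least
$$\varphi(\lceil N_1/2\rceil+\lceil N_2/2\rceil,a)+\varphi(\lfloor N_1/2\rfloor+\lfloor N_2/2\rfloor,a-1).$$
By (2.2), this equals $\varphi(N_1+N_2,a)$ unless $N_1$ and $N_2$ are both odd. In that case write $N_1+N_2=2m$. Since $w(m)\le w(m-1)+1$,
$$\varphi(m+1,a)+\varphi(m-1,a-1)\ge\varphi(m,a)+\varphi(m,a-1)=\varphi(2m,a).$$
This proves (2.1).

The lemma is clear if $|\Gamma|\le1$. Otherwise some coordinate splits $\Gamma$ into nonempty parts with $|\Gamma_1|\ge|\Gamma_2|$. On $\Gamma$, the indicator function of $\Gamma_2$ has degree one, so
$$H_\Gamma(a)\ge H_{\Gamma_1}(a)+H_{\Gamma_2}(a-1).$$
Induction on $|\Gamma|$ and (2.1) finish the proof. ∎

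**Lemma 2.3** *Let $a,b\ge0$ and $s=a+b$.*

1. *If $0<N<2^{s+1}$, then $\varepsilon(N;a,b)>0$. If $N=0$ or $N=2^{s+1}$, then $\varepsilon(N;a,b)=0$.*
2. *If $a,b\ge1$, $0\le m\le s$ and $2^m\le N\le2^s$, then*
$$\varepsilon(N;a,b)\ge\varepsilon(2^m;a,b)=\sum_{j=m-b}^{a}\binom mj .$$
3. *If $a,b\geq1$ and $2^{s-1}\le N\le 2^s$, then $\varepsilon(N;a,b)\ge\binom sa$, with equality exactly at the two endpoints.*

**Proof.** For part 1, regard the integers $0\le i<N$ as subsets of an $(s+1)$-set. They form a family closed under taking subsets. Let $\theta_j$ be the fraction of all $j$-sets that belong to the family. Counting incidences between consecutive layers shows that $\theta_j$ is nonincreasing in $j$. We may assume that $a\le b$, and then
$$\varepsilon(N;a,b)=\#\{i<N:w(i)\le a\}-\#\{i<N:w(i)>b\}=\sum_{j=0}^a\binom{s+1}{j}(\theta_j-\theta_{s+1-j}).$$
Every term is nonnegative. The term $j=0$ equals 1 if $0<N<2^{s+1}$, and all terms vanish at the endpoints.

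The formula in part 2 follows from the symmetry of the binomial coefficients. For $0\le j\le s-1$ and $0\le N'\le2^j$ we have
$$\varepsilon(2^j+N';a,b)=\varepsilon(2^j;a,b)+\varepsilon(N';a-1,b-1).$$
By part 1 the last term is nonnegative, and it is positive exactly when $0<N'<2^{s-1}$. Applying this for $j=m,m+1,\dots$ proves part 2. Taking $j=s-1$ proves part 3, since $\varepsilon(2^{s-1};a,b)=\binom{s-1}{a-1}+\binom{s-1}{a}=\binom sa$. ∎

We say that $M$ is *carried by* $\Gamma$ if $M=\sum_{v\in\Gamma}\omega_v\delta_v$ with all $\omega_v$ real and nonzero. We will use Sylvester's inequality in the following form: the inner product of $\mathbb R^m$, restricted to a pair of subspaces of dimensions $d_1$ and $d_2$, has rank at least $d_1+d_2-m$.

**Lemma 2.4** *Let $\Gamma\subseteq B_n$ and $N=|\Gamma|$.*

1. *If a functional $M$ of degree $a+b$ is carried by $\Gamma$, then $r_{a,b}(M)\ge\varepsilon(N;a,b)$.*
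2. *If $\eta\in\mathbb R^\Gamma$ satisfies $\sum_v\eta_vf(v)^2\ge0$ for all $f\in P_a$, then $\eta$ has at most $N-\varphi(N,a)$ negative entries.*

**Proof.** For part 1, apply Sylvester's inequality to $\omega\cdot P_a|_\Gamma$ and $P_b|_\Gamma$, and use Lemma 2.2. For part 2, the vectors supported on the negative entries of $\eta$ form a subspace that meets $P_a|_\Gamma$ only in zero. ∎

## 3 Ranks and Signed Combinations of Cuts

The results of this section do not require positive semidefiniteness.

### 3.1 Splitting at a Node

Let $M$ have degree $s\ge1$ and fix a node $i\ge2$. Define
$$p_\pm:=\tfrac12(1\pm x_i),\qquad M_\pm(f):=M(p_\pm f)\quad(f\in P_{s-1}).$$
For either sign $\sigma$, the value $M_\sigma(f)$ depends only on the restriction of $f$ to the face $x_i=\sigma$. We may therefore regard $M_\sigma$ as a functional on this face, which is a copy of $B_{n-1}$, and its ranks do not change. If $M_\sigma$ is a combination of evaluations on $B_n$, then replacing the $i$th coordinate of each point by $\sigma$ gives a representation on the face with no more points.

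**Lemma 3.1**

1. *If for every node $i\ge2$ one of $M_+,M_-$ is zero, then $M$ is a multiple of some $\delta_v$.*
2. *If $a,b\ge1$ and $a+b=s$, then*
$$r_{a,b}(M)\ge r_{a-1,b}(M_+)+r_{a,b-1}(M_-).$$
*Equality holds if and only if $K_a(M_-)=K_a(M)+p_+P_{a-1}$.*

**Proof.** In part 1 there are signs $v_i$ with $M(x_if)=v_iM(f)$ for all $f\in P_{s-1}$. Hence $M(x_S)=M(1)\prod_{i\in S}v_i$ for $|S|\le s$.

For part 2, the identity $p_+p_-=0$ gives
$$K_a(M)\subseteq K_a(M)+p_+P_{a-1}\subseteq K_a(M_-)\subseteq P_a .$$
The first inclusion has codimension $r_{a-1,b}(M_+)$, and the last has codimension $r_{a,b-1}(M_-)$. ∎

The next lemma drives the induction. Once the cuts on one face are known, they can be removed without lowering the degree of the functional. If they are few, their removal lowers its rank.

**Lemma 3.2** *Let $a,b\ge1$ and $a+b=s$. Suppose that $M_\sigma=\sum_{v\in\Gamma}\omega_v\delta_v$ is carried by a set $\Gamma$ in the face $x_i=\sigma$. Define a functional of degree $s$ by*
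$$M':=M-\sum_{v\in\Gamma}\omega_v\delta_v .$$
*Then $M'$ is a functional on the opposite face, and*
$$r_{a,b}(M')\le r_{a,b}(M)-\varepsilon(|\Gamma|;a-1,b-1).$$
*In particular, $r_{a,b}(M')<r_{a,b}(M)$ if $0<|\Gamma|<2^{s-1}$.*

**Proof.** By construction $M'$ vanishes on $p_\sigma P_{s-1}$. This is exactly the space of elements of $P_s$ that vanish on the opposite face, which proves the first claim.

Let $r=r_{a,b}(M')$. Write $M'(fg)=\langle Uf,Vg\rangle$ with surjective linear maps $U:P_a\to\mathbb R^r$ and $V:P_b\to\mathbb R^r$. Then $U$ vanishes on $p_\sigma P_{a-1}$, and $V$ vanishes on $p_\sigma P_{b-1}$. In $\mathbb R^r\oplus\mathbb R^\Gamma$ we have
$$M(fg)=\big\langle (Uf,\ \omega f|_\Gamma),\ (Vg,\ g|_\Gamma)\big\rangle .$$
Since $U$ is surjective and $p_\sigma=1$ on $\Gamma$, the vectors on the left form a space of dimension at least $r+H_\Gamma(a-1)$. Those on the right form a space of dimension at least $r+H_\Gamma(b-1)$. Sylvester's inequality gives
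$$r_{a,b}(M)\ge r+H_\Gamma(a-1)+H_\Gamma(b-1)-|\Gamma| .$$
Now apply Lemmas 2.2 and 2.3(1). ∎

**Theorem 3.3** *Let $M$ have degree $s=a+b\ge1$. If $r_{a,b}(M)<\binom sa$, then $M$ is carried by fewer than $2^{s-1}$ cuts.*

**Proof.** We use induction on $n$, for all $a$ and $b$ at once. The zero functional is carried by the empty set. If $M\ne0$, then $\binom sa\geq 2$, so $a,b\ge1$. The claim now holds if $M$ is a multiple of an evaluation, and this covers $n=1$.

Otherwise Lemma 3.1(1) gives a node with $M_+\ne0$ and $M_-\ne0$. By Lemma 3.1(2) and Pascal's identity,
$$r_{a-1,b}(M_+)<\binom{s-1}{a-1}\qquad\text{or}\qquad r_{a,b-1}(M_-)<\binom{s-1}{a}. \tag{3.1}$$
Choose a sign $\sigma$ for which the inequality holds. By induction, $M_\sigma$ is carried by a set $\Gamma_1$ in its face, with $0<|\Gamma_1|<2^{s-2}$.

The functional $M'$ of Lemma 3.2 satisfies $r_{a,b}(M')<\binom sa$. By induction again, it is carried by a set $\Gamma_2$ in the opposite face, with $|\Gamma_2|<2^{s-1}$. Thus $M$ is carried by $N=|\Gamma_1|+|\Gamma_2|<2^s$ cuts.

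If $N\ge2^{s-1}$, then Lemmas 2.4(1) and 2.3(3) give $r_{a,b}(M)\ge\binom sa$, a contradiction. ∎

### 3.2 Algorithm for Constructing the Cuts

The preceding proof gives the following procedure.

**Algorithm 3.4** *(Signed decomposition)*

**Input:** A nonzero functional $M$ of degree $s=a+b$ with $r_{a,b}(M)<\binom sa$.

1. If no node has both $M_+\ne0$ and $M_-\ne0$, return $M(1)\delta_v$, with $v$ as in the proof of Lemma 3.1.
2. Otherwise choose such a node, and a sign $\sigma$ satisfying (3.1).
3. Decompose $M_\sigma$ recursively on its face, using the indices in (3.1).
4. Subtract the result from $M$. Decompose the remainder recursively on the opposite face, using the indices $a,b$.

**Output:** The sum of the two decompositions.

Both recursive calls receive nonzero functionals, and they work on disjoint faces. An output with $N$ cuts therefore requires $2N-1$ calls.

Suppose that $s=2t$ and that $Y$ has order $m$. Then $\dim P_{2t}\le m^2$ and $N\le\min\{4^t,2^{n-1}\}\le m^2$. Each call performs linear algebra on matrices with at most $m^2$ rows and columns. Hence the number of arithmetic operations is polynomial in $m$.

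Negative coefficients cannot be avoided, even when $Y\succeq0$. The following example is of a type used in [3, 14].

**Example 3.5** Let $t=3$ and $n=5$. Fix a cut $v_0$, and let $L$ be the normalization of
$$\sum_{v\ne v_0}\delta_v-\tfrac1{15}\delta_{v_0}.$$
The values of $f\in P_3$ on the 16 cuts satisfy the single relation $\sum_v v_2v_3v_4v_5f(v)=0$. The Cauchy–Schwarz inequality gives $L(f^2)\ge0$, with equality on a one-dimensional subspace. Thus $L\in\mathcal F^3$ and $\operatorname{rank}Y=14<\binom63$. Since $P_6$ contains every function on $B_5$, the coefficients are unique. So $Y$ is not a convex combination of cuts.

### 3.3 The Case of Equality

Call a functional of degree $s$ *sparse* if it is carried by at most $2^{s-1}$ cuts. By Theorem 3.3, a functional that is not sparse satisfies $r_{a,b}(M)\ge\binom sa$ whenever $a+b=s$. We first study equality for $a=1$. From now on, $\chi(z)$ denotes the product of all the coordinates of $z$.

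**Lemma 3.6** *Let $M$ have degree $s\ge2$. Suppose that $M$ is not sparse and that $r_{1,s-1}(M)=s$. Choose coordinates $y_1,\dots,y_s$ among $x_1,\dots,x_n$ that form a basis of $P_1/K_1(M)$, and write $x_k\equiv\ell_k(y)$ with linear forms $\ell_k$. Then:*

1. *There are an index $j$ and a scalar $\gamma\ne0$ such that $\ell_j^2-1$ has no zero on $\{\pm1\}^s$ and, for every form $F$ of degree $s$,*
$$M(F(y))=\gamma\sum_{z\in\{\pm1\}^s}\frac{\chi(z)F(z)}{\ell_j(z)^2-1}.$$
2. *Every $\ell_k^2-1$ is a scalar multiple of $\ell_j^2-1$ on $\{\pm1\}^s$.*
3. *Every functional $\widetilde M$ of degree $s$ with $K_1(\widetilde M)\supseteq K_1(M)$ is a multiple of $M$.*

**Proof.** Replacing one factor at a time shows that $M(G(x))=M(G(\ell_1(y),\dots,\ell_n(y)))$ for every form $G$ of degree $s$. Thus $M$ is determined by its values on forms in $y$.

The forms of degree $s$ on $\{\pm1\}^s$ are exactly the functions with $F(-z)=(-1)^sF(z)$. Hence there is a function $\omega$ of the same parity with
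$$M(F(y))=\sum_z\omega(z)F(z).$$

Let $h$ be a form of degree $s-2$. Since $\ell_k(y)^2-1=(\ell_k(y)-x_k)(\ell_k(y)+x_k)$, we have $M((\ell_k(y)^2-1)h(y))=0$. Therefore $\omega\cdot(\ell_k^2-1)$ is orthogonal to every squarefree monomial of its own parity other than $\chi$. It follows that
$$\omega\cdot(\ell_k^2-1)=\gamma_k\,\chi \tag{3.2}$$
for some scalar $\gamma_k$.

Suppose that every $\gamma_k$ is zero. Then $(\ell_1(z),\dots,\ell_n(z))\in\{\pm1\}^n$ whenever $\omega(z)\ne0$. The points $z$ and $-z$ give the same cut, so $M$ is sparse, a contradiction. Hence some $\gamma_j$ is nonzero, and parts 1 and 2 follow from (3.2).

The derivation of (3.2) also applies to $\widetilde M$. Since $\ell_j^2-1$ has no zero, the function $\widetilde\omega$ that determines $\widetilde M$ is a multiple of $\chi/(\ell_j^2-1)$. This proves part 3. ∎

**Theorem 3.7** *Let $M$ have degree $s=a+b$, where $a,b\ge1$. If $M$ is not sparse and $r_{a,b}(M)=\binom sa$, then $r_{1,s-1}(M)=s$.*

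**Proof.** We use induction on $s$. There is nothing to prove if $a=1$ or $b=1$, so let $a,b\ge2$. Choose a node with $M_+\ne0$ and $M_-\ne0$.

*Step 1: neither $M_+$ nor $M_-$ is sparse.* Otherwise one of them is carried by a set $\Gamma_1$ in its face with $0<|\Gamma_1|\le2^{s-2}$. By Lemma 3.2 and Theorem 3.3, the remainder $M'$ is carried by fewer than $2^{s-1}$ cuts. Then $M$ is carried by $N<2^s$ cuts, and $N>2^{s-1}$ because $M$ is not sparse. Lemmas 2.4(1) and 2.3(3) give $r_{a,b}(M)>\binom sa$, a contradiction.

*Step 2: the splitting inequality is tight.* By Step 1 and Theorem 3.3,
$$r_{a-1,b}(M_+)\ge\binom{s-1}{a-1},\qquad r_{a,b-1}(M_-)\ge\binom{s-1}{a}.$$
Lemma 3.1(2) forces equality in both, and it also gives
$$K_a(M_-)=K_a(M)+p_+P_{a-1}. \tag{3.3}$$
By induction, $r_{1,s-2}(M_+)=r_{1,s-2}(M_-)=s-1$.

*Step 3: comparison of the linear kernels.* Let $\ell\in K_1(M_-)$, and define $\widetilde M(f):=M(\ell f)$ on $P_{s-1}$. For $f\in P_{a-1}$ we have $\ell f\in K_a(M_-)$. By (3.3) there is $f'\in P_{a-1}$ with
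$$\widetilde M(fg)=M_+(f'g)\qquad\text{for all }g\in P_b .$$
Take $g=\ell'h$ with $\ell'\in K_1(M_+)$ and $h\in P_{b-1}$. The right side vanishes, and the products $fh$ span $P_{s-2}$. Hence $K_1(M_+)\subseteq K_1(\widetilde M)$.

Lemma 3.6(3), applied to $M_+$, now gives $\widetilde M=\lambda M_+$ for some scalar $\lambda$. This means that $\ell-\lambda p_+\in K_1(M)$. We have shown that
$$K_1(M_-)\subseteq K_1(M)+\mathbb Rp_+ ,$$
and so $r_{1,s-1}(M)\le r_{1,s-2}(M_-)+1=s$. The reverse inequality follows from Theorem 3.3. ∎

## 4 The Rank Threshold for Max-Cut

### 4.1 Counter-Examples at the Threshold

For $1\le d\le t$ define
$$R(t,d):=\sum_{j=t-d+1}^{t}\binom{2t-d+1}{j}.$$
Max-Cut requires only $R(t,1)=\binom{2t}{t}$. The other values are used in Section 5. The *signature* of a symmetric form is the number of its positive eigenvalues minus the number of its negative ones.

**Lemma 4.1** *Let $n=2t-d+2$, and let $g\in P_d$ have no zero on $B_n$. Define*
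$$\Lambda_g(f):=\sum_{v\in B_n}\frac{\chi(v)f(v)}{g(v)},\qquad \tau(g):=\sum_{v\in B_n}\chi(v)\operatorname{sign}g(v).$$
*The form $\Lambda_g(fh)$ on $P_t$ has kernel $gP_{t-d}$ and rank $R(t,d)$. A multiple of $\Lambda_g$ belongs to $\mathcal F^t$ if and only if $|\tau(g)|=R(t,d)$.*

**Proof.** On the space of all functions on $B_n$, the form $\Lambda_g(fh)$ is diagonal and nondegenerate, with signature $\tau(g)$. Put $U=gP_{t-d}\subseteq P_t$.

A function $f$ is orthogonal to $U$ for this form exactly when $\sum_v\chi(v)f(v)h(v)=0$ for all $h\in P_{t-d}$. The functions $\chi h$ span the monomials $x_S$ with $|S|\ge(n-1)-(t-d)=t+1$. Hence $U^\perp=P_t$, and in particular $U$ is totally isotropic.

Passing to $U^\perp/U$ removes $\dim U$ hyperbolic planes. The induced form on $P_t/U$ is therefore nondegenerate and still has signature $\tau(g)$. Its dimension is $\dim P_t-\dim P_{t-d}=R(t,d)$, so it is definite exactly when $|\tau(g)|=R(t,d)$.

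In that case $\Lambda_g(1)\ne0$, because this number is the common diagonal entry of a nonzero semidefinite matrix. Dividing by it gives an element of $\mathcal F^t$. ∎

Call $u\in\mathbb R^{2t+1}$ *balanced* if the sum of the $t+1$ smallest numbers $|u_i|$ exceeds the sum of the $t$ largest. A balanced vector has no zero entry, and it satisfies $u^Tz\ne0$ for all $z\in\{\pm1\}^{2t+1}$. We write $\Lambda_u$ for $\Lambda_g$ with $g(x)=u^Tx$.

**Lemma 4.2** *Suppose that $u^Tz\ne0$ for all $z\in\{\pm1\}^{2t+1}$. A multiple of $\Lambda_u$ belongs to $\mathcal F^t$ if and only if $u$ is balanced.*

**Proof.** The function $\chi(x)\operatorname{sign}(u^Tx)$ is even. Hence $\tau$ is the sum of $\chi(x)$ over all $x\in\{\pm1\}^{2t+1}$ with $u^Tx>0$. Permuting the entries of $u$ or changing their signs does not affect $|\tau|$. We may thus write $u=(u',u_0)$, where $u\ge0$ and $u_0$ is a smallest entry. Summing over the last coordinate gives
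$$\tau=\sum_{z\in\mathcal A}\chi(z),\qquad \mathcal A:=\{z\in\{\pm1\}^{2t}:|u'^Tz|<u_0\}.$$

As in Erdős's argument [8], $\mathcal A$ is an antichain: the values of $u'^Tz$ at two distinct comparable points differ by at least $2u_0$. Sperner's theorem [18] states that an antichain of subsets of a $2t$-set has at most $\binom{2t}{t}$ members, with equality only for the middle layer.

Since $\chi$ is constant on the middle layer, $|\tau|=\binom{2t}{t}$ if and only if $|u'^Tz|<u_0$ throughout that layer. This says precisely that $u$ is balanced. Now apply Lemma 4.1. ∎

We call $L$, and its matrix $Y$, *exceptional* if
$$L(F(x))=\frac{\Lambda_u\big(z\mapsto F(Dz)\big)}{\Lambda_u(1)}\qquad\text{for all forms }F\text{ of degree }2t,$$
where $u$ is balanced and $D$ is an $n\times(2t+1)$ matrix that has no zero column and whose rows are unit coordinate vectors or their negatives. The matrix $D$ only repeats and switches nodes. The substitution $F\mapsto F(Dz)$ maps onto the forms in $z$ of the same degree. Hence Lemmas 4.1 and 4.2 show that an exceptional $Y$ belongs to $\mathcal F^t$ and has rank $\binom{2t}{t}$.

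**Example 4.3** The vector of all ones gives the Grigoriev–Laurent matrix. For $t=2$, it gives weight $15/128$ to each of the ten $2|3$ cuts of $K_5$, weight $-5/128$ to each of the five $1|4$ cuts, and weight $3/128$ to the empty cut. Its rank is 6 and its value is $25/4$, whereas $\mu^*=6$.

### 4.2 Rank Characterization

The next lemma is the only place in the proof of the rank bound where the target constraint is used.

**Lemma 4.4** *Let $1\le d\le t$ and $p\in P_{2d}$. Suppose that $L\in\mathcal F^t$ satisfies $L(pf^2)\ge0$ for all $f\in P_{t-d}$. If $L$ is carried by a set $\Gamma$ of $N<2^{2t-d+1}$ cuts, then $p(v)\ge0$ for some $v\in\Gamma$.*

**Proof.** Write $L=\sum_{v\in\Gamma}\omega_v\delta_v$, and suppose that $p<0$ on $\Gamma$. By Lemma 2.4(2), at most $N-\varphi(N,t)$ of the $\omega_v$ are negative. The same lemma, applied to $\eta_v=\omega_vp(v)$, shows that at most $N-\varphi(N,t-d)$ are positive. Adding the two counts gives $\varepsilon(N;t,t-d)\le0$. Since $N>0$, this contradicts Lemma 2.3(1). ∎

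**Lemma 4.5** *Let $t\ge2$. If $L\in\mathcal F^t$ is not sparse and $r_{1,2t-1}(L)=2t$, then $L$ is exceptional.*

**Proof.** Apply Lemma 3.6 with $s=2t$. Write $\ell_j(z)=\sum_{i\le2t}u_iz_i$ and put $u=(u_1,\dots,u_{2t},-1)$. Since $\ell_j^2\ne1$, the form $u^T(z,\zeta)=\ell_j(z)-\zeta$ has no zero on $\{\pm1\}^{2t+1}$. We claim that
$$L(F(y,x_j))=\gamma\,\Lambda_u(F) \tag{4.1}$$
for every form $F(z,\zeta)$ of degree $2t$.

Both sides vanish when $F$ is a multiple of $\ell_j(z)-\zeta$. It therefore suffices to consider $F=F(z)$. In that case
$$\Lambda_u(F)=\frac12\sum_{z\in\{\pm1\}^{2t}}\chi(z)F(z)\left(\frac1{\ell_j(z)-1}-\frac1{\ell_j(z)+1}\right)=\sum_z\frac{\chi(z)F(z)}{\ell_j(z)^2-1},$$
and the claim follows from Lemma 3.6(1). By (4.1) and Lemma 4.2, $u$ is balanced. In particular, no $u_i$ is zero.

Now take any $k$ and write $\ell_k(z)=\sum_i\alpha_iz_i$. Lemma 3.6(2) gives a scalar $\lambda$ with
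$$\alpha_i\alpha_{i'}=\lambda u_iu_{i'}\quad(i\ne i'),\qquad \sum_{i\le 2t}\alpha_i^2-1=\lambda\Big(\sum_{i\le2t}u_i^2-1\Big).$$
If $\lambda=0$, then $\ell_k=\pm z_i$ for some $i$. If $\lambda\ne0$, then no $\alpha_i$ is zero. Since $2t\geq3$, we can choose distinct indices $i,i',i''$ and obtain
$$\alpha_i^2=\frac{(\alpha_i\alpha_{i'})(\alpha_i\alpha_{i''})}{\alpha_{i'}\alpha_{i''}}=\lambda u_i^2 .$$
The second equation then forces $\lambda=1$, and the first gives $\ell_k=\pm\ell_j$.

Thus every $x_k$ is congruent modulo $K_1(L)$, up to sign, to one of $y_1,\dots,y_{2t},x_j$. These congruences define $D$, and (4.1) shows that $L$ is exceptional. ∎

We can now prove the main theorem.

**Theorem 4.6** *Let the edge weights be arbitrary, let $1\le k\le t$, and let $Y\in\mathcal F^t(\kappa)$.*

1. *If $\operatorname{rank}Y_k<\binom{2t}{k}$, then one of the cuts produced by Algorithm 3.4 has weight at least $\kappa$. In particular, this holds if*
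$$\operatorname{rank}Y<\binom{2t}{t}.$$
2. *If $t\ge2$, $\operatorname{rank}Y_k=\binom{2t}{k}$ and $\kappa>\mu^*$, then $Y$ is exceptional.*

*Conversely, every exceptional matrix has rank $\binom{2t}{t}$ and belongs to $\mathcal F^t(\kappa)$ for some edge weights and some $\kappa>\mu^*$. Hence the threshold $\binom{2t}{t}$ is best possible for all $t\ge1$ and $n\ge2t+1$.*

**Proof.** By Lemma 2.1, $\operatorname{rank}Y_k=r_{k,2t-k}(L)$. In part 1, Algorithm 3.4 therefore finds fewer than $2^{2t-1}$ cuts that carry $L$. Apply Lemma 4.4 with $d=1$ and $p=c-\kappa$.

In part 2, Lemma 4.4 shows that $L$ is not sparse. Theorem 3.7 gives $r_{1,2t-1}(L)=2t$, and Lemma 4.5 applies.

For the converse, first let $n=2t+1$ and $D=I$. Choose $A_{ij}=u_iu_j$ and $\kappa=\frac14(\sum_iu_i)^2$. Then
$$c(x)-\kappa=-\tfrac14(u^Tx)^2 .$$
This is negative at every cut, so $\kappa>\mu^*$. By the description of the kernel in Lemma 4.1, $L((c-\kappa)f^2)=0$ for all $f\in P_{t-1}$.

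For general $D$, select one node from the support of each column and absorb the corresponding signs into $u$. Use the same construction on these nodes, and give all other edges weight zero. ∎

### 4.3 Consequences for the Bounds

**Corollary 4.7** *Suppose that $\operatorname{rank}Y<\binom{2t}{t}$ and that one of the following holds:*

1. *$Y\in\mathcal F^t(\beta_t)$;*
2. *$t\ge2$, $Y\in\mathcal F^t$ attains $\nu_t$, and $L(c^2)=L(c)^2$;*
3. *$t\ge2$, $Y\in\mathcal F^t$ attains $\nu_t$, and $\nu_{t-1}=\nu_t$.*

*Then $\beta_t=\mu^*$, and Algorithm 3.4 produces a maximum cut. In cases 2 and 3 we also have $\nu_t=\mu^*$. In each case the conclusion can fail at rank $\binom{2t}{t}$.*

**Proof.** Case 1 follows from Theorem 4.6 and $\mu^*\le\beta_t$.

In case 2 we have $L((c-\nu_t)^2)=0$. Lemma 2.1 gives $c-\nu_t\in K_2(L)$, so $Y\in\mathcal F^t(\nu_t)$ and Theorem 4.6 applies.

For case 3, note that the identity matrix is strictly feasible at level $t-1$. By SDP duality, $\nu_{t-1}-c=\sum_if_i^2$ with $f_i\in P_{t-1}$. Since $L(c)=\nu_{t-1}$, we have $L(f_i^2)=0$, and so $f_i\in K_{t-1}(L)$. As $f_i(\nu_t-c)\in P_{t+1}$,
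$$L\big((\nu_t-c)^2\big)=\sum_iL\big(f_i\cdot f_i(\nu_t-c)\big)=0 .$$
Thus case 2 applies.

Finally, consider the unweighted graph $K_{2t+1}$. The identity $c=\frac14(2t+1)^2-\frac14(\sum_ix_i)^2$ and the exceptional matrix with $u=(1,\dots,1)$ give
$$\nu_1=\dots=\nu_t=\beta_t=\tfrac14(2t+1)^2>\mu^* .$$
This matrix has rank $\binom{2t}{t}$. It satisfies condition 1, and for $t\ge2$ it also satisfies conditions 2 and 3. ∎

## 5 Rank Thresholds for Other Binary Problems

We now allow side constraints and inequalities of higher degree. As usual, a quadratic equation $q=0$ is imposed on $L\in\mathcal F^t$ by requiring $q\in K_2(L)$.

**Lemma 5.1** *If $L\in\mathcal F^t$ is carried by a set $\Gamma$ of fewer than $2^{2t-1}$ points, then every $q\in K_2(L)$ vanishes on $\Gamma$.*

**Proof.** The functional $f\mapsto L(qf)$ of degree $2t-2$ is zero. It is carried by the $N'$ points of $\Gamma$ at which $q\ne0$. Lemma 2.4(1) gives $\varepsilon(N';t-1,t-1)\le0$, so $N'=0$ by Lemma 2.3(1). ∎

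**Theorem 5.2** *Let $1\le d\le t$ and $p\in P_{2d}$. Suppose that $L\in\mathcal F^t$ satisfies $L(pf^2)\ge0$ for all $f\in P_{t-d}$. If*
$$\operatorname{rank}Y<R(t,d),$$
*then Algorithm 3.4 produces a point $v\in B_n$ with $p(v)\ge0$ and $q(v)=0$ for all $q\in K_2(L)$. The threshold $R(t,d)$ is best possible for all such $t$ and $d$.*

**Proof.** By Lemma 2.3,
$$R(t,d)=\varepsilon(2^{2t-d+1};t,t)\le\varepsilon(2^{2t};t,t)=\binom{2t}{t}.$$
Hence Algorithm 3.4 finds $N<2^{2t-1}$ points that carry $L$. If $N\ge2^{2t-d+1}$, then Lemmas 2.4(1) and 2.3(2) would give $\operatorname{rank}Y\ge R(t,d)$. So $N<2^{2t-d+1}$, and Lemmas 4.4 and 5.1 prove the first claim.

For sharpness take $n=2t-d+2$. Let $h(v)$ be the number of negative coordinates of $v$, and put
$$G(\xi):=\prod_{i=t-d+1}^{t}\big(\xi-i-\tfrac12\big),\qquad g(v):=G(h(v)).$$
Pascal's identity gives
$$\tau(g)=\sum_i(-1)^i\binom{2t-d}{i}\big(\operatorname{sign}G(i)-\operatorname{sign}G(i+1)\big).$$
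The nonzero terms are those with $t-d+1\le i\le t$, and they all have the same sign. By the symmetry of the binomial coefficients,
$$|\tau(g)|=2\sum_{i=t-d+1}^t\binom{2t-d}{i}=\sum_{i=t-d+1}^t\left[\binom{2t-d}{i}+\binom{2t-d}{i-1}\right]=R(t,d).$$
By Lemma 4.1, a multiple $L$ of $\Lambda_g$ belongs to $\mathcal F^t$ and has rank $R(t,d)$. For $p=-g^2$ it satisfies $L(pf^2)=0$ for all $f\in P_{t-d}$, although $p<0$ on $B_n$. ∎

The base 4 persists for systems of quadratic inequalities, as long as their number is subexponential in $t$.

**Theorem 5.3** *Let $p_1,\dots,p_m\in P_2$, where $m\ge1$. Suppose that $L\in\mathcal F^t$ satisfies $L(p_if^2)\ge0$ for all $i$ and all $f\in P_{t-1}$. Put*
$$r:=2t-\Big\lceil2\sqrt{t\ln(m+3)}\Big\rceil .$$
*If $\operatorname{rank}Y<2^{r-1}$, then Algorithm 3.4 produces a point $v\in B_n$ with $p_i(v)\ge0$ for all $i$ and $q(v)=0$ for all $q\in K_2(L)$.*

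**Proof.** The hypothesis implies $2\le r<2t$. Let $\theta$ be the probability of at least $t$ heads in $r$ fair coin tosses. By Hoeffding's inequality,
$$\theta\le\exp\Big(-\frac{(2t-r)^2}{2r}\Big)\le\frac1{m+3}.$$
Together with Lemma 2.3, this gives
$$\operatorname{rank}Y<2^r(1-2\theta)\le\varepsilon(2^r;t,t)\le\binom{2t}{t}.$$
As in the preceding proof, the algorithm finds a representation $L=\sum_{v\in\Gamma}\omega_v\delta_v$ with $N=|\Gamma|<2^r$.

The integers below $N$ form a family of subsets of an $r$-set whose layer densities are nonincreasing, as in the proof of Lemma 2.3. At most a fraction $\theta$ of them therefore have $t$ or more elements. Thus
$$N-\varphi(N,t)\le N-\varphi(N,t-1)\le\theta N .$$
By Lemma 2.4(2), each of the $m+1$ conditions $\omega_v<0$ and $\omega_vp_i(v)<0$ holds at no more than $\theta N$ points. Since $(m+1)\theta<1$, some point satisfies none of them. At this point all the $p_i$ are nonnegative, and Lemma 5.1 gives the equations. ∎

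Some dependence on $m$ is necessary, as a known type of example shows (compare [14]). Take $n=t+1$ and let $L$ be the uniform distribution on $B_n$, which has rank $2^t$. For each $v\in B_n$, require the Hamming distance from $v$ to be at least $\eta>0$. These $2^t$ inequalities have no common binary solution. However, no nonzero element of $P_{t-1}$ is supported on a single point, so all the localizing matrices are positive definite when $\eta$ is small.

## 6 Conclusion

For the decision form of the Lasserre hierarchy for Max-Cut, the least rank of a level-$t$ solution with an unattainable target is exactly $\binom{2t}{t}$. Below this rank a cut reaching the target can be constructed. For $t\ge2$, the solutions at this rank with an unattainable target are exactly the exceptional matrices. The same threshold holds for the ordinary hierarchy when the optimal solution satisfies $L(c^2)=L(c)^2$, and in particular when two consecutive bounds agree.

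We have not shown that an optimal matrix of rank less than $\binom{2t}{t}$ forces $\nu_t=\mu^*$ with no further hypothesis. Theorem 3.3 reduces that question to signed combinations of fewer than $2^{2t-1}$ cuts.
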